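# Gaussian Signaling with Power Control Achieves the Sum-Rate Capacity of Many-to-One Interference Channels with Exponentially Many Weak Interferers and a Strong Desired Signal

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Treating interference as noise is known to achieve the sum-rate capacity of the Gaussian many-to-one Interference Channel (IC) when the cross gains satisfy $\sum a_i^2\le1$. Degradedness and less-noisy arguments cannot pass this limit. In this paper, a single-letter outer bound is established for all powers under the conditions $|a_i|\le\alpha\le1/4$ and $\sum a_i^2\le\exp(3/(8\alpha^2))$. If, in addition, the total signal power at the interfered receiver is at least $(\sum a_i^4-1)/(1-\alpha^2)$, the bound is achieved by Gaussian codebooks with power control and single-user decoding. This determines the sum-rate capacity for arbitrary powers of the interferers. The number of power levels needed for this scheme to achieve capacity is shown to be unbounded. The converse combines optimal transport, positive Stein kernels, and a contraction inequality for matrix-valued functions of the noise.**

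## I. INTRODUCTION

A receiver in a large wireless network often hears many transmitters that are weak individually and strong together. The basic model for this situation is the many-to-one IC, in which only one receiver is disturbed. Its capacity is known to within a gap that grows with the number of users, and lattice alignment can outperform Gaussian random coding on it [1]. It is natural to ask whether structured codes can also help when every interfering link is weak.

The genie-aided bounds of [2-4] identified the noisy interference regime of the Gaussian IC. For the many-to-one channel this regime is $\sum a_i^2\le1$, which was interpreted in [5] as a degradedness condition. Farsani and Khandani [6] weakened degradedness to a less-noisy condition, for discrete and Gaussian networks alike. Further exact results apply when some interferers are strong enough to be decoded, individually [7, 8] or through their sum [9]. In [7, 8], the remaining interferers must still satisfy $\sum a_i^2\le1$. Recently, the two-user noisy interference regime was enlarged in [10], and treating interference as noise was proved optimal near regular interference-free discrete channels in [11].

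Two obstacles arise when the number of weak interferers is large. First, the less-noisy condition of [6] must hold for correlated inputs, and for Gaussian channels it reduces to $\sum a_i^2\le1$ (see Remark 1). Second, the Gaussian sum-rate ceases to be concave in the powers, so a converse must be tight at several power levels at once. In related non-concave problems, non-Gaussian inputs can beat Gaussian inputs of constant power [12, 13]. Liu [13] observed for the Z-channel that optimal power control removes this local instability.

In this paper, we prove that Gaussian signaling with power control is optimal among all codes for a class of many-to-one channels with exponentially many interferers. With all gains equal to $1/4$, the condition $\sum a_i^2\le1$ admits 16 interferers. Our result admits 6454, with arbitrary powers, provided that the desired signal has power at least 26. With gains equal to $0.1$, the two numbers are $100$ and more than $10^{18}$, and the required desired power grows with the number of interferers. We do not settle all weak channels: when the interfered receiver collects too little power, we obtain only an outer bound.

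The proof extracts a random Gaussian power allocation from an arbitrary code and compares the two. It builds on several known ideas: Eldan's stochastic localization [14], positive Stein kernels [15], entropy bounds through Stein kernels [16], transport proofs of entropy inequalities [17], the variance-drop method [18], and the matrix exponential moment method [19].

Section II contains the model and three lemmas. Section III presents the outer bound and the capacity results.

## II. PRELIMINARIES

Logarithms are natural, and $\psi(x)=\frac12\ln(1+x)$. Unless otherwise indicated, the index $i$ runs over $1,\dots,K-1$. The real Gaussian many-to-one IC is given by

$$Y_i=X_i+Z_i,\qquad Y_K=X_K+\sum_i a_iX_i+Z_K, \tag{1}$$

where the noises are standard Gaussian and $a_i\ne0$. Each transmitter $j$ sends an independent message to receiver $j$, subject to $\mathbb E\|X_j^n\|^2\le nP_j$ with $P_j>0$. We consider gains satisfying

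$$\alpha\triangleq\max_i|a_i|\le\frac14,\qquad \sum_i a_i^2\le\exp\Big(\frac{3}{8\alpha^2}\Big). \tag{2}$$

For weights $\mu_i\ge1$, let $\mathcal C_\mu$ be the maximum of $R_K+\sum_i\mu_iR_i$ over the capacity region. The sum-rate capacity $\mathcal C_{sum}$ is the case $\mu_i=1$. Define

$$f(p)=\sum_i\mu_i\psi(p_i)-\psi\Big(\sum_ia_i^2p_i\Big),\qquad p\in\mathbb R_+^{K-1}. \tag{3}$$

Let $\hat f$ be its upper concave envelope, and write $P=(P_1,\dots,P_{K-1})$.

For a symmetric matrix $A$ and a scalar function $\varphi$, we write $\varphi[A]=\operatorname{tr}\varphi(A)$. Recall that $A\mapsto\varphi[A]$ is convex, or monotone, whenever $\varphi$ is. For convex $\varphi$, we also have $\varphi[A]\ge\sum_k\varphi(A_{kk})$ in every orthonormal basis. The Jensen gap of a random matrix is denoted by

$$\mathcal J_\varphi(A)=\mathbb E\,\varphi[A]-\varphi[\mathbb EA].$$

We use the following facts about optimal transport. Let $V$ have a smooth positive density $p_V$ with $-\nabla^2\ln p_V\preceq\mathbf I$, finite second moment and finite entropy. Let $0\prec T_0\preceq\mathbf I$. Then there is a gradient $g$ of a convex function such that $g(V)\sim\mathcal N(0,T_0)$, and

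$$h(g(V))=h(V)+\mathbb E\ln\det\nabla g(V) \tag{4}$$

(Brenier and McCann; see [20]). Moreover, $g$ is 1-Lipschitz by Caffarelli's contraction theorem, in the form stated in [21]. Thus $0\prec\nabla g\preceq\mathbf I$ almost everywhere.

The first lemma attaches a random covariance matrix to an arbitrary input.

***Lemma 1.*** *Let $S\in\mathbb R^n$ be bounded with zero mean, and let $V=S+\sqrt N G$, where $N>0$ and $G$ is an independent standard Gaussian vector. There is a bounded positive semidefinite matrix $\pi=\pi(V)$ such that*

$$\mathbb E\pi=\operatorname{Cov}(S),\qquad 2I(S;V)\le\mathbb E\ln\det(\mathbf I+\pi/N), \tag{5}$$

$$\mathbb E[S\cdot g(V)]=\mathbb E\operatorname{tr}\big(\pi\,\nabla g(V)\big) \tag{6}$$

*for every $g:\mathbb R^n\to\mathbb R^n$ with bounded first and second derivatives.*

*Proof of Lemma 1)* See Appendix A. ■

The second lemma is the source of the exponential in (2).

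***Lemma 2.*** *Let $G,G'$ be jointly Gaussian standard vectors with $\mathbb E[G'G^T]=\sqrt c\,\mathbf I$, where $0<c<1$. Let $A=A(G)$ be a symmetric matrix with $b\mathbf I\preceq A\preceq\Lambda b\mathbf I$ for constants $b>0$ and $\Lambda\ge1$. Then*

$$\mathcal J_{-\ln}\big(\mathbb E[A|G']\big)\le c\,(1+\ln\Lambda)\,\mathcal J_{-\ln}(A). \tag{7}$$

*Proof of Lemma 2)* See Appendix B. ■

Next, put $N_i=a_i^2$. Given multipliers $\lambda_i>0$, define

$$u_i(s)=\mu_i\ln(1+s/N_i)-\lambda_is,\qquad r_i(t)=\max_{s\ge0}\,\{u_i(s)-ts\}.$$

The maximizer is $s_i(t)=\big(\mu_i/(\lambda_i+t)-N_i\big)^+$. When it is positive,

$$r_i(t)=\mu_i\ln\frac{\mu_i}{eN_i(\lambda_i+t)}+N_i(\lambda_i+t). \tag{8}$$

We divide the interferers into the set $\mathcal H=\{i:s_i(2)\ge N_i/8\}$ and its complement $\mathcal L$. The last lemma describes the joint effect of the users in $\mathcal H$.

***Lemma 3.*** *Assume $N_i\le1/16$ and $\mu_i\ge1$. For $x\ge1$, let*

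$$\Phi(x)=\max_{0<t\le2}\{\rho(t)-tx\},\qquad \rho(t)=1+\ln t+\sum_{i\in\mathcal H}r_i(t).$$

*The maximizer $t=t(x)$ is unique, $t(x)\le1/x$, and $\Phi'(x)=-t(x)$. At this point,*

$$\Phi(x)=\sum_{i\in\mathcal H}u_i(s_i(t))-\ln\Big(x+\sum_{i\in\mathcal H}s_i(t)\Big),\qquad \sum_{i\in\mathcal H}\frac{N_i\,t}{\lambda_i+t}\le1. \tag{9}$$

*Moreover, there is a probability measure $\nu$ on $[-1/2,\infty)$ such that*

$$\Phi(x)=\Phi(1)-\int\ln\frac{x+z}{1+z}\,\nu(dz). \tag{10}$$

*In particular, $-1\le\Phi'<0$ and $0<\Phi''\le4$ on $[1,\infty)$.*

*Proof of Lemma 3)* See Appendix C. ■

## III. MAIN RESULTS

We begin with the outer bound. We then give a condition under which it is achievable, and finally show that arbitrarily many power levels may be required.

***Theorem 1.*** *Consider the channel (1) with gains satisfying (2). For all powers and all weights $\mu_i\ge1$,*

$$\mathcal C_\mu\le\hat f(P)+\psi\Big(P_K+\sum_ia_i^2P_i\Big). \tag{11}$$

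*Proof of Theorem 1)* The proof has four steps.

*Step 1: Reduction to an extremal inequality.* Let $\ell$ be a supergradient of $\hat f$ at $P$, so that

$$\omega(p)\triangleq\hat f(P)+\ell\cdot(p-P)-f(p)\ge0.$$

Take a sequence of laws on $\mathbb R_+^{K-1}$ with mean $P$ and $\mathbb Ef\to\hat f(P)$. These laws are tight and $\mathbb E\omega\to0$, so any weak limit is carried by the zeros of $\omega$. At such a zero, $\ell_i\ge\partial f/\partial p_i$, and this derivative is positive because $|a_i|<1$.

It follows that $\omega$ grows linearly at infinity. The laws are therefore uniformly integrable, and the limit has mean $P$. By Carathéodory's theorem, $P$ is a convex combination of at most $K$ zeros of $\omega$.

Set $\lambda_i=2\ell_i/N_i>0$. Under the substitution $s_i=N_ip_i$, the zeros of $\omega$ are the maximizers in

$$M\triangleq\max_{s\ge0}\Big\{\sum_iu_i(s_i)-\ln\Big(1+\sum_is_i\Big)\Big\}=2\hat f(P)-2\ell\cdot P. \tag{12}$$

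Now consider a code of length $n$. The vectors $S_i=a_i(X_i^n-\mathbb EX_i^n)$ are independent and bounded. Let $B$ be an independent standard Brownian motion in $\mathbb R^n$, and put

$$S=\sum_iS_i,\qquad V_i=S_i+B_{N_i},\qquad V=S+B_1.$$

Note that $V-V_i$ is independent of $(S_i,B_{N_i})$. Fano's inequality and the Gaussian bound on $h(Y_K^n)$ give

$$n\Big(R_K+\sum_i\mu_iR_i-\epsilon_n\Big)\le\sum_i\mu_iI(S_i;V_i)-I(S;V)+n\psi\Big(P_K+\sum_ia_i^2P_i\Big),$$

where $\epsilon_n\to0$. Hence it suffices to prove

$$F\triangleq\sum_iU_i-2I(S;V)\le nM,\qquad U_i\triangleq2\mu_iI(S_i;V_i)-\lambda_i\mathbb E\|S_i\|^2. \tag{13}$$

*Step 2: A transport bound.* For $i\in\mathcal L$, let $\pi_i=\pi_i(V_i)$ be given by Lemma 1. By (5), $U_i\le\mathbb Eu_i[\pi_i]$. Define

$$\Pi=\mathbf I+\sum_{i\in\mathcal L}\pi_i,\qquad \tau=\mathbb E[\Pi\,|\,S_1,\dots,S_{K-1},B_1],\qquad \Sigma=\mathbb E\Pi. \tag{14}$$

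We claim that

$$F\le\sum_{i\in\mathcal L}\mathbb Eu_i[\pi_i]+2\,\mathbb E\Phi[\tau]-\Phi[\Sigma]. \tag{15}$$

Let $T_0=t(\Sigma)$, where $t(\cdot)$ is the function of Lemma 3. Then $0\prec T_0\preceq\mathbf I$. Also, $-\nabla^2\ln p_V=\mathbf I-\operatorname{Cov}(S|V)\preceq\mathbf I$. Let $g$ be the transport map from $V$ to $\mathcal N(0,T_0)$, and set

$$T=\nabla g(V),\qquad d=T_0^{-1/2}\big(g(V)-T_0V\big).$$

By (4),

$$-2I(S;V)=2\,\mathbb E\ln\det T-\ln\det T_0. \tag{16}$$

Put $g_i(v)=\mathbb Eg(v+V-V_i)$. This function has bounded first and second derivatives, because $g$ is Lipschitz and $V-V_i$ has a nondegenerate independent Gaussian component. Moreover, $\nabla g_i(V_i)=\mathbb E[T|V_i]$. Thus (6) gives

$$\mathbb E[S_i\cdot g(V)]=\mathbb E\operatorname{tr}(\pi_iT),\qquad i\in\mathcal L.$$

Gaussian integration by parts gives $\mathbb E[B_1\cdot g(V)]=\mathbb E\operatorname{tr}T$. We substitute these into the identity

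$$n=\mathbb E\|T_0^{-1/2}g(V)\|^2=\mathbb E\|d\|^2+2\,\mathbb E[V\cdot g(V)]-\mathbb E[V^TT_0V].$$

Since $T$ is a function of $V$, the result is

$$\sum_{i\in\mathcal H}e_i=n-\mathbb E\|d\|^2-2\,\mathbb E\operatorname{tr}(\tau T)+\operatorname{tr}(\Sigma T_0), \tag{17}$$

where $e_i\triangleq2\,\mathbb E[S_i\cdot g(V)]-\mathbb E[S_i^TT_0S_i]$.

For $i\in\mathcal H$, consider the diffeomorphism

$$\chi_i(v)=(T_0+\lambda_i\mathbf I)^{-1/2}\big(g_i(v)+\lambda_iv\big).$$

Every random vector $W$ with finite second moment satisfies $2\mu_ih(W)\le\mathbb E\|W\|^2+n\mu_i\ln(2\pi\mu_i)$. Apply this to $W=\chi_i(V_i)$. A change of variables and the concavity of $\ln\det$ yield

$$2\mu_iI(S_i;V_i)\le\mathbb E\|\chi_i(V_i)\|^2+n\mu_i\ln\frac{\mu_i}{eN_i}-2\mu_i\mathbb E\ln\det(T+\lambda_i\mathbf I)+\mu_i\ln\det(T_0+\lambda_i\mathbf I).$$

Let $d_i=\mathbb E[d|V_i]$ and $\Theta_i=T_0(T_0+\lambda_i\mathbf I)^{-1}$. Since $g_i(V_i)=T_0V_i+T_0^{1/2}d_i$, we have

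$$\begin{aligned}\mathbb E\|\chi_i(V_i)\|^2&=\mathbb E\big[\lambda_i\|V_i\|^2+2V_i\cdot g_i(V_i)-V_i^TT_0V_i+d_i^T\Theta_id_i\big]\\&=\lambda_i\mathbb E\|S_i\|^2+e_i+N_i\big(n\lambda_i+2\,\mathbb E\operatorname{tr}T-\operatorname{tr}T_0\big)+\mathbb E[d_i^T\Theta_id_i].\end{aligned}$$

Formula (8) applies to all eigenvalues of $T$ and $T_0$, because they lie in $(0,1]$. Therefore,

$$U_i\le2\,\mathbb Er_i[T]-r_i[T_0]+e_i+\mathbb E[d_i^T\Theta_id_i],\qquad i\in\mathcal H. \tag{18}$$

We next show that

$$\sum_{i\in\mathcal H}\mathbb E[d_i^T\Theta_id_i]\le\mathbb E\|d\|^2. \tag{19}$$

Let $\delta$ be one coordinate of $d$ in an eigenbasis of $\Sigma$. It has zero mean. The variables $\delta_0=\mathbb E[\delta|B_1]$ and $\delta_i=\mathbb E[\delta|S_i,B_1]-\delta_0$ are projections of $\delta$ onto mutually orthogonal subspaces. Hence $\mathbb E\delta_0^2+\sum_i\mathbb E\delta_i^2\le\mathbb E\delta^2$. Furthermore,

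$$\mathbb E[\delta|V_i]=\mathbb E[\delta_0|B_{N_i}]+\mathbb E[\delta_i|S_i,B_{N_i}],$$

and the two terms on the right are orthogonal. The maximal correlation of $B_{N_i}$ and $B_1$ is $\sqrt{N_i}$, so

$$\mathbb E\big(\mathbb E[\delta|V_i]\big)^2\le N_i\,\mathbb E\delta_0^2+\mathbb E\delta_i^2.$$

Multiply by the corresponding eigenvalue $t/(\lambda_i+t)\le1$ of $\Theta_i$, sum over $\mathcal H$, and use the second part of (9). Summing over the coordinates proves (19).

Combining (16)-(19), we obtain

$$\sum_{i\in\mathcal H}U_i-2I(S;V)\le2\,\mathbb E\big(\rho[T]-\operatorname{tr}(\tau T)\big)-\big(\rho[T_0]-\operatorname{tr}(\Sigma T_0)\big).$$

The last bracket equals $\Phi[\Sigma]$. In an eigenbasis of $T$,

$$\rho[T]-\operatorname{tr}(\tau T)\le\sum_k\Phi(\tau_{kk})\le\Phi[\tau].$$

This proves (15).

*Step 3: Truncation.* For $i\in\mathcal L$, we have $(\lambda_i+2)/\mu_i>8/(9N_i)$. Since $N_i\le1/16$ and $\mu_i\ge1$,

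$$\frac{\lambda_i-1}{\mu_i}>\frac{8}{9N_i}-3>\frac{2}{3N_i}.$$

Hence $u_i'(s)\le-1$ for $s\ge N_i/2$.

Replace each eigenvalue of $\pi_i$ by its minimum with $N_i/2$, and update the matrices in (14). Let $\eta$ be the total expected trace that is removed. The three terms of (15) change as follows:

- The first term increases by at least $\eta$.
- The second does not decrease, because $\Phi$ is decreasing.
- The third decreases by at most $\eta$, because $x+\Phi(x)$ is nondecreasing.

Thus (15) remains valid, and from now on $0\preceq\pi_i\preceq(N_i/2)\mathbf I$.

*Step 4: Comparison with Gaussian power control.* For positive semidefinite matrices $A=(A_i)_{i\in\mathcal L}$, define

$$\Psi(A)=\sum_{i\in\mathcal L}u_i[A_i]+\Phi\Big[\mathbf I+\sum_{i\in\mathcal L}A_i\Big].$$

Work in an eigenbasis of $\sum A_i$. The concavity of $u_i$, together with (9) and (12), gives

$$\Psi(A)\le\sum_{k=1}^n\Big\{\sum_{i\in\mathcal L}u_i\big((A_i)_{kk}\big)+\Phi\Big(1+\sum_{i\in\mathcal L}(A_i)_{kk}\Big)\Big\}\le nM. \tag{20}$$

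Write $\boldsymbol\pi=(\pi_i)_{i\in\mathcal L}$ and $\Delta=\sum_{i\in\mathcal L}\mathcal J_{-u_i}(\pi_i)$. By (15) and the definitions,

$$F\le\Psi(\mathbb E\boldsymbol\pi)-\Delta+2\mathcal J_\Phi(\tau),\qquad \mathbb E\Psi(\boldsymbol\pi)=\Psi(\mathbb E\boldsymbol\pi)-\Delta+\mathcal J_\Phi(\Pi). \tag{21}$$

It remains to recover the factor 2. This is possible because $\Pi$ depends only on a short initial piece of the path $B$, while $\tau$ is conditioned only on its endpoint.

Let $\bar\tau=\mathbb E[\Pi|B_1]$ and $w=\sum_{i\in\mathcal L}\mathbb E\|\pi_i-\mathbb E\pi_i\|_F^2$. On $[0,N_i/2]$ we have $-u_i''\ge(32/3)^2$, so $\Delta\ge56w$. Given $B_1$, the terms of

$$\tau-\bar\tau=\sum_{i\in\mathcal L}\big(\mathbb E[\pi_i|S_i,B_1]-\mathbb E[\pi_i|B_1]\big)$$

are independent and centered. Hence $\mathbb E\|\tau-\bar\tau\|_F^2\le w$. Since $2x^2-\Phi(x)$ is convex, the conditional Jensen inequality gives

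$$\mathcal J_\Phi(\tau)\le\mathcal J_\Phi(\bar\tau)+2w\le\mathcal J_\Phi(\bar\tau)+\Delta/18. \tag{22}$$

Now put $c=\alpha^2$, $\Lambda=1+\sum_iN_i$ and $\sigma=\mathbb E[\Pi|B_c]$. Because all $N_i\le c$, the Markov property gives $\bar\tau=\mathbb E[\sigma|B_1]$. For each $z\ge-1/2$,

$$(1+z)\mathbf I\preceq\sigma+z\mathbf I\preceq\Big(1+z+\tfrac12\sum_iN_i\Big)\mathbf I\preceq\Lambda(1+z)\mathbf I.$$

By (2), $c(1+\ln\Lambda)\le\frac38+\frac1{16}(1+e^{-6})<\frac49$. Apply Lemma 2 to $\sigma+z\mathbf I$ with $G=B_c/\sqrt c$ and $G'=B_1$, and integrate over $z$ using (10). This gives

$$\mathcal J_\Phi(\bar\tau)\le\tfrac49\mathcal J_\Phi(\sigma)\le\tfrac49\mathcal J_\Phi(\Pi). \tag{23}$$

Finally, (20)-(23) yield

$$F\le\Psi(\mathbb E\boldsymbol\pi)+\tfrac89\big(\mathcal J_\Phi(\Pi)-\Delta\big)=\tfrac19\Psi(\mathbb E\boldsymbol\pi)+\tfrac89\,\mathbb E\Psi(\boldsymbol\pi)\le nM.$$

This is (13). ■

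By a *Gaussian schedule* we mean a time-sharing variable $Q$ together with powers $p_j(Q)\ge0$ satisfying $\mathbb Ep_j(Q)\le P_j$. In each time slot, the users employ Gaussian codebooks and all interference is treated as noise.

***Theorem 2.*** *Consider the channel (1) with gains satisfying (2). Assume that*

$$P_K+\sum_ia_i^2P_i\ \ge\ \frac{\sum_ia_i^4-1}{1-\alpha^2}. \tag{24}$$

*Then (11) holds with equality for all $\mu_i\ge1$, and it is achieved by a Gaussian schedule with at most $K$ slots. In particular,*

$$\mathcal C_{sum}=\psi\Big(P_K+\sum_ia_i^2P_i\Big)+\max_{\mathbb Ep_i(Q)=P_i}\mathbb E\Big[\sum_i\psi\big(p_i(Q)\big)-\psi\Big(\sum_ia_i^2p_i(Q)\Big)\Big]. \tag{25}$$

*Proof of Theorem 2)* By Step 1 above, there is a random vector $p(Q)$ with mean $P$ that takes at most $K$ values, all of them zeros of $\omega$. Thus $\mathbb Ef(p(Q))=\hat f(P)$. Let user $K$ water-fill:

$$p_K(Q)=P_K+\sum_ia_i^2P_i-\sum_ia_i^2p_i(Q).$$

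This schedule achieves the right side of (11), provided that $p_K(Q)\ge0$. That is clear if $p(Q)$ is constant.

Otherwise, let $s\ne s'$ be any two maximizers in (12), with coordinate sums $\bar s$ and $\bar s'$. The first-order conditions give $s_i=s_i(t)$ and $s_i'=s_i(t')$, where $t=1/(1+\bar s)$ and $t'=1/(1+\bar s')$. We may therefore assume $t>t'$. The function

$$\frac1{N_i+s_i(t)}=\min\Big\{\frac1{N_i},\frac{\lambda_i+t}{\mu_i}\Big\}$$

is 1-Lipschitz in $t$. Hence $s_i'-s_i\le(t-t')(N_i+s_i)(N_i+s_i')$. Sum over $i$ and use $\bar s'-\bar s=(t-t')(1+\bar s)(1+\bar s')$ to get

$$(1+\bar s)(1+\bar s')\le\sum_i(N_i+s_i)(N_i+s_i')\le\sum_ia_i^4+\alpha^2(\bar s+\bar s')+\bar s\bar s'.$$

It follows that $(1-\alpha^2)(\bar s+\bar s')\le\sum_ia_i^4-1$. So the interference power in every slot is at most the right side of (24), and $p_K(Q)\ge0$. ■

***Remark 1.*** It is shown in [6, (77)-(79)] that treating interference as noise, with time-sharing, achieves the sum-rate capacity of a many-to-one IC if

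$$I(U;Y_K|X_K)\le I(U;Y_1,\dots,Y_{K-1}|X_K)$$

for all $P_{UX_1\dots X_{K-1}}P_{X_K}$. For the channel (1), the choice $X_i=a_iU$ with Gaussian $U$ shows that this requires $\sum_ia_i^2\le1$. By Theorem 2, the same capacity formula holds throughout (2) and (24). Independence of the inputs replaces the less-noisy order, and it is used in (17), (19) and (22).

The next theorem shows that the maximization in (25) does not reduce to constant power, to on-off signaling, or to any fixed number of levels.

***Theorem 3.*** *For every integer $J\ge1$, there is a channel with equal cross gains, satisfying (2) and (24), on which every Gaussian schedule that achieves $\mathcal C_{sum}$ has more than $J$ slots.*

*Proof of Theorem 3)* Take $\mu_i=1$ and $N_i=c\le1/16$. Since $-\ln v=\max_{t>0}(1+\ln t-tv)$, the maximizers in (12) are the vectors $(s_i(t))_i$ for which $t$ maximizes

$$E(t)=1+\ln t-t+\sum_ir_i(t).$$

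A user with $\lambda_i=1/c-b$, where $0\le b\le1$, has $s_i(t)>0$ exactly when $t<b$. By (8), $y^2/2\le r_i(t)\le y^2$ with $y=c(b-t)^+$.

We add groups of such users one at a time. After $j$ groups, we maintain that $\max E=0$ and that all zeros of $E$ exceed a number $\beta_j>0$ independent of $c$. With no users, the only zero is $t=1$, and we take $\beta_0=1/2$.

Given $\beta_j$, add $\lceil\kappa_j/c^2\rceil$ users with a common value $b\in[0,\beta_j]$, where $\kappa_j=8\beta_j^{-2}\ln(2/\beta_j)$. For $b=0$, the maximum of $E$ on $(0,\beta_j]$ is negative. For $b=\beta_j$, we have $E(\beta_j/2)>0$. By continuity, some $b$ makes this maximum zero.

The old zeros are unchanged, and the new group is silent at them. There is also a new zero, at which all the groups are active. Since $\sum_ir_i\le\sum_{l\le j}(\kappa_l+1)$, we may take $\beta_{j+1}=\exp\big(-2-\sum_{l\le j}(\kappa_l+1)\big)$.

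After $J$ groups, there are $J+1$ affinely independent maximizers. Also $\sum_ia_i^2=O(1/c)$ for fixed $J$, so (2) holds when $c$ is small. The set of all maximizers is finite, because $E'$ is piecewise rational and each piece has a pole at the origin.

Choose $cP$ in the relative interior of the simplex spanned by these $J+1$ maximizers, and outside the convex hull of every set of $J$ maximizers. Choose $P_K$ to satisfy (24). A schedule achieving $\mathcal C_{sum}$ must have $\mathbb Ef(p(Q))=\hat f(P)$. Since all $\lambda_i>0$, it must have $\mathbb Ep(Q)=P$ and use only maximizers. It therefore has more than $J$ slots. ■

## CONCLUSION

We determined the sum-rate capacity of the Gaussian many-to-one IC under the gain condition (2) and the received-power condition (24). In this regime, no code outperforms Gaussian signaling with power control, although the interferers may be exponentially many and the best schedule may have arbitrarily many levels. Two questions remain open. One is whether (2) can be replaced by $\max_i|a_i|\le1$. The other is whether Gaussian schedules remain optimal throughout (2) when (24) fails.

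## Appendix A

Proof of Lemma 1

We apply the localization process of [14] to $V$. Let $\tilde B$ be an independent Brownian motion, and observe

$$d\xi_s=A_s^{-1}V\,ds+A_s^{-1/2}d\tilde B_s,\qquad \xi_0=0,\qquad \Gamma_s=\int_0^sA_r^{-1}dr.$$

Here $m_s$ and $A_s$ are the mean and covariance of the posterior density

$$p_s(v)\propto p_V(v)\exp\big(\xi_s\cdot v-\tfrac12v^T\Gamma_sv\big).$$

They are smooth functions of $(\xi_s,\Gamma_s)$, and the bounds below exclude explosion. The standard filtering equation is

$$dp_s(v)=p_s(v)\,(v-m_s)^TA_s^{-1/2}dW_s, \tag{26}$$

where $W$ is the innovation Brownian motion.

Put $D_s=(\mathbf I/N+\Gamma_s)^{-1}$. Given $S$ and the observations, $V$ is Gaussian with mean $D_s(S/N+\xi_s)$ and covariance $D_s$. If $\|S\|\le R$ and $\beta=R^2/N^2$, it follows that

$$D_s\preceq A_s\preceq(1+\beta\|D_s\|)D_s,\qquad \frac{D_s^{-1}}{1+\beta\|D_s\|}\preceq\frac{d}{ds}D_s^{-1}\preceq D_s^{-1}.$$

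The upper differential bound gives $D_s\succeq Ne^{-s}\mathbf I$. The lower one, with $\|D_s\|\le N$, gives $\|D_s\|\le Ne^{-s/(1+\beta N)}$. This is integrable in $s$, so a second application gives $\|D_s\|\le Ce^{-s}$ with a deterministic constant $C$. Consequently, $Q_s=e^sA_s$ is uniformly bounded and $Q_s\succeq N\mathbf I$. The posterior third absolute moment of $V-m_s$ is $O(e^{-3s/2})$.

Let $\varphi$ be a Lipschitz scalar function. By (26) and Itô's product rule, the drift of $\operatorname{Cov}_s(V,\varphi(V))$ equals $-\operatorname{Cov}_s(V,\varphi(V))$. Thus $e^s\operatorname{Cov}_s(V,\varphi(V))$ is a bounded martingale. Taking linear $\varphi$ shows that $Q_s$ converges to a limit $Q_\infty\succeq N\mathbf I$ with $\mathbb EQ_\infty=\operatorname{Cov}(V)$.

Now take the coordinates of $g$ for $\varphi$. Taylor's formula gives

$$\mathbb E[V\cdot g(V)]=e^s\,\mathbb E\operatorname{tr}\operatorname{Cov}_s(V,g(V))=\mathbb E\operatorname{tr}\big(Q_s\nabla g(m_s)\big)+O(e^{-s/2}).$$

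Since $m_s\to V$ in $L^2$, we obtain

$$\mathbb E[V\cdot g(V)]=\mathbb E\operatorname{tr}\big(Q_\infty\nabla g(V)\big). \tag{27}$$

Next, the information that the observations up to time $s$ carry about $V$ is

$$\frac12\int_0^s\mathbb E\|A_r^{-1/2}(V-m_r)\|^2dr=\frac{ns}{2}.$$

The Gaussian bound on the posterior entropy therefore gives

$$2h(V)\le ns+\mathbb E\ln\det(2\pi eA_s)=\mathbb E\ln\det(2\pi eQ_s). \tag{28}$$

Define $\pi(V)=\mathbb E[Q_\infty|V]-N\mathbf I$. Letting $s\to\infty$ in (28) and using the concavity of $\ln\det$ proves (5). Subtracting the identity $\mathbb E[\sqrt NG\cdot g(V)]=N\,\mathbb E\operatorname{tr}\nabla g(V)$ from (27) proves (6). ■

## Appendix B

Proof of Lemma 2

Put $\gamma=1+\ln\Lambda$. First let $C=C(G)$ be a matrix with $0\prec C\preceq\Lambda\mathbf I$ and $\mathbb EC=\mathbf I$, and let $C_k=\mathbb E[G_kC]$. We show that

$$\frac12\sum_k\operatorname{tr}C_k^2\le-\gamma\,\mathbb E\ln\det C. \tag{29}$$

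Let $H=\sum_k(G_kC_k-C_k^2/2)$. We have $\mathbb E\exp(G_kC_k-C_k^2/2)=\mathbf I$ for each $k$. Applying the Golden-Thompson inequality $\operatorname{tr}e^{H_1+H_2}\le\operatorname{tr}(e^{H_1}e^{H_2})$ to one term at a time gives $\mathbb E\operatorname{tr}e^H\le\operatorname{tr}\mathbf I$. Klein's inequality $\operatorname{tr}(CH)\le\operatorname{tr}(C\ln C-C+e^H)$ then yields

$$\frac12\sum_k\operatorname{tr}C_k^2=\mathbb E\operatorname{tr}(CH)\le\mathbb E\operatorname{tr}(C\ln C-C+\mathbf I).$$

Now (29) follows from the scalar inequality

$$x\ln x-x+1\le\big(1+(\ln x)^+\big)(x-1-\ln x).$$

For $x\le1$, this is seen by comparing second derivatives. For $x=e^y\ge1$, it is equivalent to $e^y\ge1+y+y^2/2$.

Next, realize $(G,G')$ as $(B_1,B_c/\sqrt c)$ for a Brownian motion $B$. Let $A_s=\mathbb E[A|B_s]$ and $\varphi(s)=-\mathbb E\ln\det A_s$. For $s<1$, the matrix $A_s$ is a smooth function of $B_s$, and Itô's formula gives

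$$\varphi'(s)=\frac12\sum_k\mathbb E\operatorname{tr}\big(A_s^{-1/2}\,\partial_kA_s\,A_s^{-1/2}\big)^2.$$

Conditionally on $B_s$, apply (29) to $C=A_s^{-1/2}AA_s^{-1/2}$, viewed as a function of $(B_1-B_s)/\sqrt{1-s}$. Its coefficients are $C_k=\sqrt{1-s}\,A_s^{-1/2}\partial_kA_sA_s^{-1/2}$. Hence

$$(1-s)\varphi'(s)\le\gamma\big(\varphi(1)-\varphi(s)\big).$$

Integration gives $\varphi(1)-\varphi(c)\ge(1-c)^\gamma(\varphi(1)-\varphi(0))$. Since $(1-c)^\gamma\ge1-\gamma c$, we conclude that

$$\varphi(c)-\varphi(0)\le\gamma c\,\big(\varphi(1)-\varphi(0)\big),$$

which is (7). ■

## Appendix C

Proof of Lemma 3

All sums below are over $\mathcal H$. On $(0,2]$ we have $s_i(t)\ge N_i/8$ and

$$\rho'(t)=\frac1t-\sum s_i(t).$$

Suppose that $\rho'(t)\ge1/2$, and put $q_i=ts_i(t)$. Then $q\triangleq\sum q_i\le1-t/2$ and $tN_i\le\min\{t/16,\,8q_i\}$. Therefore $(q_i+tN_i)^2\le q_i(q_i+t)$, and

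$$t^2\rho''(t)=-1+\sum\frac{(q_i+tN_i)^2}{\mu_i}\le-1+q(q+t)\le-\frac{t^2}{4}.$$

Also $\rho'(0+)=\infty$ and $\rho'(2)\le1/2$. Hence the set $\{\rho'>1/2\}$ is an interval starting at zero, which $\rho'$ maps decreasingly onto $(1/2,\infty)$. The inverse $t(x)$ is real analytic. It is the unique maximizer of $\rho(t)-tx$, and $\Phi'(x)=-t(x)$.

The equation $1/t=x+\sum s_i(t)$ gives $t(x)\le1/x$ and the first part of (9). The second part follows from

$$\sum\frac{N_it}{\lambda_i+t}=\sum\frac{N_i(q_i+tN_i)}{\mu_i}\le\frac9{16}\,q\le1.$$

To prove (10), put $y=x-\sum N_i$. For $y>0$, the number $t(x)$ is the unique positive solution of the Marchenko-Pastur type equation

$$t=\Big(y+\sum\frac{\mu_i}{\lambda_i+t}\Big)^{-1}.$$

The iterates of the right side, started at $t=0$, increase to this solution.

We use three standard facts [22, Chs. 2 and 7]. A nonzero function is a Stieltjes function exactly when its reciprocal is a complete Bernstein function. Both classes are convex cones containing the positive constants. The Stieltjes class is closed under finite pointwise limits.

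By induction, each iterate is a Stieltjes function of $y$, and so is their limit. Since $yt\to1$ as $y\to\infty$, there is a probability measure $\nu$ on $[-\sum N_i,\infty)$ such that

$$t(x)=\int\frac{\nu(dz)}{x+z}\qquad\text{for all large }x.$$

The left side is real analytic on $(1/2,\infty)$. The integral therefore continues analytically from the upper half-plane to this interval, with real values. By the Stieltjes inversion formula, $\nu$ has no mass on $(-\infty,-1/2)$, and the identity holds for all $x>1/2$. Integrating $\Phi'=-t$ gives (10). ■
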